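# Optimal Spectral Regret Bounds for Online Multiclass Prediction on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakhlin and Sridharan control the regret of online node classification by the square root of the trace of a kernel. The kernel is built from a positive semidefinite matrix, typically a graph Laplacian. We determine, up to universal constants, the best regret bound that depends only on the spectrum of this matrix. For every spectrum with smallest eigenvalue zero and every number of classes, it is given by a truncated trace, and the lower bound holds on a weighted graph with exactly that spectrum. The gain can be of order $n^{1/4}$ on $n$ nodes. For weighted and signed Laplacians, a method that takes linear time per round after pre-processing attains the new bound up to a doubly logarithmic factor.

For general positive semidefinite matrices, the gain can be computationally out of reach. If noisy XOR is hard, the original trace bound is optimal in polynomial time, up to a universal constant, for every spectrum in which a fixed fraction of the eigenvalues is small.

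## 1 Introduction

Suppose the $n$ users of a known social network arrive one at a time, and we must guess which of $k$ groups each belongs to before the answer is revealed. We would like to do nearly as well as the best labeling that separates few pairs of friends. The eigenvalues of the network are a convenient summary of how hard this task is. What is the strongest guarantee that they can support?

Fix a positive semidefinite matrix $L\in\mathbb R^{n\times n}$ and a budget $\kappa>0$. A labeling is a matrix $f\in\{0,1\}^{n\times k}$ whose rows $f_1,\dots,f_n$ are standard basis vectors. The benchmark set, assumed nonempty, is
$$F_\kappa=\{f:\operatorname{trace}(f^\top Lf)\le\kappa\}.$$
On round $t$, an algorithm that knows $L$ and $\kappa$ makes a randomized prediction $\widehat y_t\in[k]$ and then observes $y_t$. Its regret, which we do not divide by $n$, is
$$\max_{\mathbf y\in[k]^n}\Big\{\mathbb E\sum_{t=1}^n\mathbf 1\{\widehat y_t\ne y_t\}-\min_{f\in F_\kappa}\sum_{t=1}^n\mathbf 1\{f_t\ne e_{y_t}\}\Big\}.$$
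Let $\mathcal V_k(L,\kappa)$ be the smallest regret of any algorithm.

Rakhlin and Sridharan [17] enclose $F_\kappa$ in an ellipsoid defined by
$$M=\Big(\frac{L}{2\kappa}+\frac{I}{2n}\Big)^{-1}.$$
For $k=2$ they obtain regret $\sqrt{2\operatorname{trace}(M)}$ in linear time per round. For $k>2$, their bound also multiplies the loss of the benchmark by $2(1-1/k)$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$. Those of $M$ are $\mu_j=(\lambda_j/2\kappa+1/2n)^{-1}$. With $T_m=\mu_1+\dots+\mu_m$ and $\mu_{n+1}=0$, define
$$\Psi\triangleq\min_{0\le m\le n}\max\big\{\sqrt{T_m},\ \mu_{m+1}\big\}.\tag{1}$$
The choice $m=n$ gives $\sqrt{\operatorname{trace}(M)}$. A smaller $m$ charges the whole tail of the spectrum only for its largest member. For example, if $\lambda_1=0$, the other eigenvalues are of constant order, and $\kappa=\sqrt n$, then $\Psi\asymp n^{1/2}$ while $\sqrt{\operatorname{trace}(M)}\asymp n^{3/4}$.

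Section 2 removes the factor $2(1-1/k)$. Section 3 shows that $\Psi$ is the optimal spectral bound and develops a fast method for graphs. Section 4 proves the computational lower bound. The following statement collects the results.

**Theorem 1** (Informal, see Theorems 5, 8 and 10). *Fix $k\ge2$, $\kappa>0$ and a spectrum with $\lambda_1=0$.*

1. *The largest value of $\mathcal V_k(L,\kappa)$ over matrices with this spectrum lies between $\Psi/28$ and $4\Psi$. The lower bound holds for the Laplacian of a graph with nonnegative weights.*
2. *For weighted and signed Laplacians, regret $\Psi\,(11+2\ln\ln(e+n/\Psi))$ is attainable with $O(nk)$ operations per round after pre-processing.*
3. *Suppose noisy XOR is hard, a fixed positive fraction of the $\lambda_j$ are at most $\kappa/(4n)$, and $n$ is large. Then any given polynomial-time algorithm has regret at least $\sqrt{\operatorname{trace}(M)}/56$ on some positive semidefinite matrix with this spectrum.*

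To compare the three parts, fix a small rational $\gamma>0$. Let $\lceil\gamma^4n\rceil$ eigenvalues be zero and let the rest equal $\kappa/(\gamma^2n)$. The optimal worst-case regret per round is then of order $\gamma^2$, and on graphs $O(\gamma^2\log\log(1/\gamma))$ is attainable in linear time. On general matrices, under the hardness assumption, the polynomial-time optimum is of order $\gamma$, which is the rate in [17].

## 2 Surrogate Loss

We convert scores $\psi\in\mathbb R^k$ into a prediction as in [17]. Choose $\theta$ so that the numbers $q_j(\psi)=[\psi_j-\theta]_+$ sum to one, and let $\mathsf S$ be the support of $q(\psi)$. The surrogate loss of [17] has an affine branch for $y\in\mathsf S$ and a hinge branch for $y\notin\mathsf S$. The hinge causes the extra factor. We use the affine branch in both cases, and its negative gradient is
$$g=e_y-\mathbf 1_{\mathsf S}/|\mathsf S|.\tag{2}$$

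**Lemma 2.** *The vector (2) satisfies $\|g\|_1\le2$ and $\|g\|_2^2\le2$. For every $j\in[k]$,*
$$\mathbf 1\{j=y\}-q_y(\psi)\le\langle g,e_j-\psi\rangle.$$

The left side is the expected regret of one round against class $j$. Thus arbitrary real scores can be used at no cost in the leading constant, in the spirit of the constraint-removal reduction of Cutkosky and Orabona [5].

*Proof.* The norm bounds are immediate. The average of $\psi$ over $\mathsf S$ is $\theta+1/|\mathsf S|$, so
$$\langle g,e_j-\psi\rangle=\mathbf 1\{j=y\}-(\psi_y-\theta)+\frac{1-\mathbf 1\{j\in\mathsf S\}}{|\mathsf S|}.$$
The last term is nonnegative, and $\psi_y-\theta\le q_y(\psi)$. ∎

On round $t$ we draw $\widehat y_t\sim q(\psi_t)$ and form $g_t$ by (2). Let $G$ be the matrix with rows $g_1,\dots,g_n$, and write $\langle G,f\rangle=\operatorname{trace}(G^\top f)$. Following the relaxation method [15], call functions $\mathbf{Rel}_t$ of $g_1,\dots,g_t$ *admissible* for the scores $\psi_t$ if
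$$\mathbf{Rel}_n\ge\max_{f\in F_\kappa}\langle G,f\rangle,\qquad \mathbf{Rel}_t\le\mathbf{Rel}_{t-1}+\langle g_t,\psi_t\rangle.\tag{3}$$
By Lemma 2, the regret against $f$ is at most $\sum_t\langle g_t,f_t-\psi_t\rangle$. Under (3), this is at most $\mathbf{Rel}_0$.

## 3 Spectral Bounds for Node Classification

Earlier guarantees for node classification involve cut size and effective resistance [10], or random spanning trees, for which lower bounds are also known [3]. They count mistakes in terms of the cut of the observed labeling. For regret against a benchmark set, Cover's theorem [4] identifies the binary minimax value with a Rademacher average. Rakhlin and Sridharan [16] bound this average by the trace and ask for tighter estimates. Later work makes the method of [17] scalable while retaining a trace bound [20, 11]. To our knowledge, the optimal spectral bound has not been determined before.

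We record three facts for later use. First,
$$\mu_j\le2n,\qquad \lambda_j\le 2\kappa/\mu_j,\qquad \operatorname{trace}(f^\top M^{-1}f)\le1\quad(f\in F_\kappa).\tag{4}$$
Second,
$$\sum_{j:\,\mu_j>\Psi}\mu_j\ \le\ \Psi^2\ \le\sum_{j:\,\mu_j\ge\Psi}\mu_j.\tag{5}$$
For the left inequality, take the minimizing $m$ in (1). For the right one, take $m=|\{j:\mu_j\ge\Psi\}|$, so that $\mu_{m+1}<\Psi$ forces $\sqrt{T_m}\ge\Psi$. Let $P$ be the projection onto the eigenvectors with $\mu_j>\Psi$. By (5), $\operatorname{trace}(PM)\le\Psi^2$.

Third, let $\sigma$ be uniform on $\{\pm1\}^k$. Then $f\sigma\in\{\pm1\}^n$ for every labeling $f$, and for all $X,Y\in\mathbb R^{n\times k}$,
$$\langle X,Y\rangle=\mathbb E\langle X\sigma,Y\sigma\rangle.\tag{6}$$

Throughout, $\epsilon$ denotes a vector of independent uniform signs. We use Khintchine's inequality in the sharp form $\mathbb E|\langle\epsilon,w\rangle|\ge\|w\|_2/\sqrt2$ [19].

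### 3.1 Computing the Scores via a Penalized Relaxation

An ellipsoid contains vectors that are perturbed slightly in every coordinate. For sign vectors, rounding removes such perturbations. This is why the tail of the spectrum is cheap.

**Lemma 3.** *For every positive semidefinite $L$ and every $k\ge2$, we have $\mathcal V_k(L,\kappa)\le4\Psi$.*

*Proof.* Define the convex function
$$h(z)=\max_{x\in\{\pm1\}^n}\big\{\langle z,x\rangle-2\Psi\,x^\top M^{-1}x\big\},$$
and set
$$\mathbf{Rel}_t=2\Psi+\mathbb E_{\sigma,\epsilon}\,h\big(\langle g_1,\sigma\rangle,\dots,\langle g_t,\sigma\rangle,2\epsilon_{t+1},\dots,2\epsilon_n\big).$$
Taking $x=f\sigma$ and using (4) and (6) gives the first condition in (3).

Let $h_\pm$ be the integrand with its $t$-th argument replaced by $\pm2$. Since $|\langle g_t,\sigma\rangle|\le2$, convexity bounds the integrand by
$$\tfrac12(h_++h_-)+\tfrac14\langle g_t,\sigma\rangle(h_+-h_-).$$
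The second condition in (3) therefore holds with $\psi_t=\frac14\mathbb E[\sigma(h_+-h_-)]$, which depends only on the past.

It remains to show that $\mathbb Eh(2\epsilon)\le2\Psi$. Let $c(u)$ be the number $2u$ clipped to $[-1,1]$. Then
$$|x-c(u)|\le(x-u)^2\qquad(x\in\{\pm1\},\ u\in\mathbb R).$$
Indeed, for $x=1$ the left side is at most $[1-2u]_+\le(1-u)^2$, and the case $x=-1$ is symmetric. For a sign vector $x$ and $u=Px$, we thus have
$$\langle\epsilon,x\rangle\le\sum_t\epsilon_tc(u_t)+\|x-u\|_2^2,\qquad x^\top M^{-1}x\ge u^\top M^{-1}u+\frac{\|x-u\|_2^2}{\Psi}.$$
The two squared distances cancel in $h(2\epsilon)$. Hence
$$\begin{aligned}\mathbb Eh(2\epsilon)&\le\mathbb E\sup_{u\in\operatorname{range}P}\Big\{2\sum_t\epsilon_tc(u_t)-2\Psi u^\top M^{-1}u\Big\}\\&\le\mathbb E\sup_{u\in\operatorname{range}P}\big\{4\langle\epsilon,u\rangle-2\Psi u^\top M^{-1}u\big\}=\frac{2\operatorname{trace}(PM)}{\Psi}\le2\Psi.\end{aligned}$$

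The second inequality is the usual contraction argument [13], which allows a penalty. To check it, condition on all signs except $\epsilon_t$ and collect the other terms in $B(u)$. The average over $\epsilon_t$ is
$$\tfrac12\sup_{u,u'}\{2c(u_t)-2c(u'_t)+B(u)+B(u')\}.$$
Bound $2c(u_t)-2c(u'_t)$ by $4|u_t-u'_t|$, drop the absolute value by symmetry, and repeat for each $t$. ∎

### 3.2 A Hard Graph for Every Spectrum

Both of our lower bounds prescribe the eigenvalues and choose the eigenvectors. The following device does this. Its partition case is essentially a construction of Soules [18].

**Lemma 4.** *Let $0=\lambda_1\le\dots\le\lambda_n$. Let $\operatorname{span}(\mathbf 1)=U_1\subset\dots\subset U_n=\mathbb R^n$ be subspaces with $\dim U_j=j$ and orthogonal projections $\Pi_j$. Then*
$$L=\sum_{j<n}(\lambda_{j+1}-\lambda_j)(I-\Pi_j)$$
*has spectrum $\lambda_1,\dots,\lambda_n$, satisfies $L\mathbf 1=0$, and obeys*
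$$x^\top Lx=\sum_{j<n}(\lambda_{j+1}-\lambda_j)\operatorname{dist}(x,U_j)^2.\tag{7}$$
*If each $U_j$ consists of the vectors that are constant on the cells of a partition, then $L$ is the Laplacian of a graph with nonnegative weights.*

*Proof.* A vector in $U_i$ orthogonal to $U_{i-1}$ has eigenvalue $\sum_{j<i}(\lambda_{j+1}-\lambda_j)=\lambda_i$. The identities $L\mathbf 1=0$ and (7) are immediate. In the partition case, each $I-\Pi_j$ has zero row sums and nonpositive off-diagonal entries. ∎

**Theorem 5.** *Let $\kappa>0$ and $0=\lambda_1\le\dots\le\lambda_n$. There is a graph with nonnegative weights whose Laplacian $L$ has exactly this spectrum and satisfies $\mathcal V_k(L,\kappa)\ge\Psi/28$ for all $k\ge2$. Every positive semidefinite $L$ with this spectrum satisfies $\mathcal V_k(L,\kappa)\le4\Psi$.*

*Proof.* The upper bound is Lemma 3. For the lower bound, identify two of the classes with $\pm1$ and use the random labels $y_t=\epsilon_t$. Every algorithm makes at least $n/2$ mistakes in expectation.

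For $B\subseteq[n]$, consider the labeling that is $+1$ on $B$ and $-1$ elsewhere. It makes $n/2-\sum_{t\in B}\epsilon_t+\frac12\sum_t\epsilon_t$ mistakes. When $L\mathbf 1=0$, it belongs to $F_\kappa$ exactly when $\mathbf 1_B^\top L\mathbf 1_B\le\kappa/2$. Therefore
$$\mathcal V_k(L,\kappa)\ge\mathbb E\max\Big\{\sum_{t\in B}\epsilon_t:\ \mathbf 1_B^\top L\mathbf 1_B\le\kappa/2\Big\}.\tag{8}$$

If $\Psi^2<96n$, apply Lemma 4 to any chain of partitions. The choices $B=\emptyset$ and $B=[n]$ give $\mathcal V_k\ge\sqrt{n/8}\ge\Psi/28$.

Now suppose $\Psi^2\ge96n$, and let $m$ be the first index with $T_m\ge\Psi^2/8$. By (5), this index exists and $\mu_j\ge\Psi$ for $j\le m$. Since $\mu_m\le\mu_1=2n\le\Psi^2/48$,
$$\frac{5\Psi^2}{48}\le\sum_{j=2}^m\mu_j\le T_{m-1}<\frac{\Psi^2}{8}.$$
For $2\le j\le m$, set $b_j=\lceil\mu_j^2/\Psi^2\rceil\le2\mu_j^2/\Psi^2$. Then $\sum_jb_j/\mu_j<1/4$, and so $\sum_jb_j<n/2$ by (4).

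Choose disjoint blocks of nodes $B_2,\dots,B_m$ with $|B_j|=b_j$. Starting from the trivial partition, split off $B_2$, then $B_3$, and so on. After $B_m$, keep splitting one cell at a time until all cells are singletons. Let $L$ be the Laplacian given by Lemma 4.

We have $\mathbf 1_{B_i}\in U_i$. Hence any union $B$ of blocks satisfies $\operatorname{dist}(\mathbf 1_B,U_j)^2\le\sum_{j<i\le m}b_i$, and (7) gives
$$\mathbf 1_B^\top L\mathbf 1_B\le\sum_ib_i\lambda_i\le2\kappa\sum_i\frac{b_i}{\mu_i}<\frac\kappa2.$$
In (8), take the union of the blocks whose signs have a positive sum. Khintchine's inequality yields
$$\mathcal V_k(L,\kappa)\ge\sum_{j=2}^m\sqrt{b_j/8}\ge\frac{1}{\sqrt8\,\Psi}\sum_{j=2}^m\mu_j\ge\frac{5\Psi}{48\sqrt8}\ge\frac{\Psi}{28}.\qquad∎$$

The condition $\lambda_1=0$ is a normalization, because replacing $(L,\kappa)$ by $(L-\lambda_1I,\kappa-n\lambda_1)$ leaves $F_\kappa$ unchanged.

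### 3.3 The Algorithm

The scores of Lemma 3 require optimization over the hypercube. We now avoid this when $L$ is *diagonally dominant*, meaning that $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$ for all $i$. Weighted and signed Laplacians have this property.

The idea is to replace rounding by heat smoothing. Feldman, Kothari and Vondrák [7] use such smoothing for $\ell_1$ approximation on the hypercube, with a logarithmic loss. We stop smoothing earlier and control the remainder with a hyperbolic cosine potential of the kind used by Pinelis [14].

Suppose $n>11\Psi$, and define
$$\eta=\ln(n/\Psi)>2,\qquad J=\lceil\ln(8\eta)\rceil,\qquad H=e^{-\Psi L/\kappa},$$
$$K=PM,\qquad A=\sum_{i\ge J}H^i(I-P).$$
If $\mu_j\le\Psi$, then $\lambda_j/(2\kappa)=1/\mu_j-1/(2n)\ge1/(2\Psi)$. Thus $H$ has norm at most $1/e$ on the range of $I-P$, and the symmetric matrix $A$ satisfies
$$\|A\|_{\mathrm{op}}\le2e^{-J}\le1/(4\eta).\tag{9}$$

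Let $\varphi(z)=\cosh\|z\|_2$. For each node $v$, set
$$Z_{t,v}=\sum_{j\le t}A_{vj}g_j,\qquad w_{t,v}=\frac\Psi n\exp\Big(2\eta^2\sum_{j>t}A_{vj}^2\Big).$$
The relaxation is $\mathbf{Rel}_t=(2J+\sqrt2)\Psi+\alpha_t+\beta_t$, where
$$\alpha_t=\Big(\sum_{i,j\le t}K_{ij}\langle g_i,g_j\rangle+2\sum_{j>t}K_{jj}\Big)^{1/2},\qquad\beta_t=\sum_vw_{t,v}\,\varphi(\eta Z_{t,v}).$$
The term $\alpha_t$ is the relaxation of [17] with $M$ replaced by $K$.

**Lemma 6.** *If $L$ is diagonally dominant, then $\langle G,f\rangle\le\mathbf{Rel}_n$ for every $f\in F_\kappa$.*

**Lemma 7.** *Define, with the convention $0/0=0$,*
$$\psi_t^\alpha=\frac{\sum_{j<t}K_{tj}g_j}{\alpha_{t-1}},\qquad\psi_t^\beta=\eta\sum_vw_{t,v}A_{vt}\nabla\varphi(\eta Z_{t-1,v}).$$
*Then $\alpha_t\le\alpha_{t-1}+\langle g_t,\psi^\alpha_t\rangle$ and $\beta_t\le\beta_{t-1}+\langle g_t,\psi_t^\beta\rangle$. The first inequality holds for every positive semidefinite $K$.*

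Both lemmas are proved in the Appendix.

> **Algorithm 1** Prediction with a Truncated Kernel
>
> **Input:** a diagonally dominant matrix $L$ and a budget $\kappa$. If $n\le11\Psi$, predict arbitrarily. Otherwise, pre-compute $K$, $A$ and $w$ from an eigendecomposition of $L$, and for $t=1,\dots,n$:
>
> 1. Compute $\psi_t=\psi_t^\alpha+\psi_t^\beta$.
> 2. Predict $\widehat y_t\sim q(\psi_t)$ and observe $y_t$.
> 3. Form $g_t$ by (2), and update $\alpha_t$ and all $Z_{t,v}$.

**Theorem 8.** *For every symmetric diagonally dominant $L$ and every $k\ge2$, Algorithm 1 has regret at most*
$$\Psi\big(11+2\ln\ln(e+n/\Psi)\big).$$
*After pre-processing, each round takes $O(nk)$ arithmetic operations and evaluations of elementary functions.*

*Proof.* The case $n\le11\Psi$ is trivial. Otherwise, Lemmas 6 and 7 give (3). We have $\alpha_0\le\sqrt2\Psi$ by (5) and $\beta_0\le e^{1/8}\Psi$ by (9). So the regret is at most
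$$(2J+2\sqrt2+e^{1/8})\Psi\le(11+2\ln\eta)\Psi.$$
Each round processes $O(n)$ vectors in $\mathbb R^k$, and the level $\theta$ can be found in $O(k)$ operations by median selection. ∎

For any positive semidefinite $L$, one can also use $\alpha_t$ alone with $K=M$. It is admissible by (4), Cauchy–Schwarz and Lemma 7. This gives regret $\sqrt{2\operatorname{trace}(M)}$ for every $k$, with no factor on the loss of the benchmark. We show next that this bound can be the best available to efficient algorithms.

## 4 A Computational Lower Bound

A sample of $a$-XOR on $N$ variables is a uniformly random ordered tuple $I_t$ of $a$ distinct indices in $[N]$, together with a sign $y_t$. The tuples are independent.

- In the *null* model, the signs are uniform and independent of each other and of the tuples.
- In the *planted* model, a secret $s\in\{\pm1\}^N$ is drawn uniformly. Each $y_t$ equals $\prod_{i\in I_t}s_i$, flipped independently with probability $1/4$.

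**Assumption (noisy XOR).** *For every odd $a\ge3$ and every constant $C$, every family of polynomial-size circuits distinguishes the two models from $\lfloor CN^{(a-1)/2}\rfloor$ samples with advantage tending to zero.*

Assumptions of this type go back to Alekhnovich [1]. Known polynomial-time algorithms need about $N^{a/2}$ samples, a factor $\sqrt N$ more than we allow. That threshold is supported by statistical-query and sum-of-squares lower bounds [8, 12].

Using a low-regret learner as a distinguisher is a known strategy [2]. So is embedding XOR samples through low-degree monomials, which Daniely [6] does for halfspaces. Here we need more than a sign representation. The benchmark must lie within $\delta$ of a low-dimensional subspace in each coordinate, and this small residual must carry correlation of order $\delta$ with the labels. The Hamming code provides such a function, through a construction familiar from perfect colorings of the hypercube [9].

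**Lemma 9.** *Let $a=2^b-1$ with $b\ge2$, and let $\delta\in[0,1]$ be a multiple of $2/(a+1)$. There is a function $Q_\delta:\{\pm1\}^a\to\{\pm1\}$ of the form*
$$Q_\delta(z)=\delta\prod_iz_i+p_\delta(z),$$
*where $p_\delta$ is a rational linear combination of multilinear monomials of degree $(a-1)/2$.*

*Proof.* Index the coordinates by the nonzero elements of $\mathbb F_2^b$, and let $\operatorname{syn}(z)=\sum_{i:z_i=-1}i$. Choose $W:\mathbb F_2^b\to\{\pm1\}$ with mean $\delta$, and put $Q_\delta(z)=W(\operatorname{syn}(z))\prod_iz_i$. Since $(-1)^{u\cdot\operatorname{syn}(z)}=\prod_{i:u\cdot i=1}z_i$, the Fourier expansion of $W$ gives
$$Q_\delta(z)=\sum_{u\in\mathbb F_2^b}\widehat W(u)\prod_{i\ne0:\ u\cdot i=0}z_i.$$
The term $u=0$ is $\delta\prod_iz_i$. Every other product has $2^{b-1}-1=(a-1)/2$ factors. ∎

**Theorem 10.** *Suppose the noisy XOR assumption holds. Fix $k\ge2$, $\rho\in(0,1)$, $c\ge1$ and a randomized polynomial-time prediction algorithm. The following holds for all sufficiently large $n$.*

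*Let $\kappa>0$ and $0=\lambda_1\le\dots\le\lambda_n$ be rationals of bit length at most $n^c$. Let $D\in[n]$ satisfy*
$$\lambda_{\lceil\rho D\rceil}\le\kappa/(4D).$$
*Then there is a rational positive semidefinite $L$ with exactly this spectrum on which the algorithm has regret at least*
$$\tfrac1{56}\sqrt{\mu_1+\dots+\mu_D}.$$
*In particular, if the condition holds with $D=n$, the regret is at least $\frac1{56}\sqrt{\operatorname{trace}(M)}$.*

The constant $1/56$ does not depend on $\rho$. This is what allows an arbitrarily large ratio between the lower bound and $\Psi$.

*Proof.* Suppose the claim fails for infinitely many $n$. For each such $n$, fix a spectrum, $\kappa$ and $D$ that witness the failure, and write $R=\sqrt{T_D}$ and $d=\lceil\rho D\rceil$. The algorithm has regret below $R/56$ on every rational positive semidefinite matrix with this spectrum. We turn it into a distinguisher.

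*Step 1: the tail carries most of the sum.* The Laplacian in Theorem 5 is rational, so $\Psi<R/2$. Let $\Gamma=\{t\le D:\mu_t\le\Psi\}$. By (5),
$$\sum_{t\in\Gamma}\mu_t\ge R^2-\Psi^2>\tfrac34R^2.$$
The left side is at most $D\Psi$, so $D>3\Psi$. Since $\mu_1=2n$, definition (1) gives $\Psi\ge\sqrt{2n}$, and therefore $D>\sqrt n$.

The hypothesis on $\lambda_d$ gives $\mu_d\ge D>\Psi$. Consequently
$$\Gamma\subseteq\{d+1,\dots,D\},\qquad R\ge\sqrt{dD}\ge\sqrt\rho\,D.$$

*Step 2: parameters.* Fix $a=2^b-1$ with $a+1\ge16/\sqrt\rho$, and put $\ell=(a-1)/2$. For $t\in\Gamma$, let $\delta_t$ be $\mu_t/(2R)$ rounded down to a multiple of $2/(a+1)$. For other $t$, let $\delta_t=0$. Then $0\le\delta_t<1/4$, and
$$\sum_t\delta_t\ge\frac{3R}8-\frac{2D}{a+1}\ge\frac R4,\qquad\sum_t\lambda_t\delta_t^2\le\sum_{t\in\Gamma}\frac{2\kappa}{\mu_t}\cdot\frac{\mu_t^2}{4R^2}\le\frac\kappa2.\tag{10}$$

Let $N$ be the largest integer with $N^\ell+2\le\rho D$. For large $n$ we have $D\le(2/\rho)N^\ell$, so the assumption covers $D$ samples. Because $n<D^2$, we also have that $N\to\infty$ and that $n$ is polynomial in $N$.

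*Step 3: the matrix.* Given tuples $I_1,\dots,I_D$, define for each $s\in\{\pm1\}^N$ the sign vector
$$x_t(s)=Q_{\delta_t}(s_{I_t})\quad(t\le D),\qquad x_t(s)=1\quad(t>D).$$
For each monomial of degree $\ell$ in $s$, form the vector in $\mathbb R^n$ of its coefficients in $x_1(s),\dots,x_n(s)$. Let $U$ be the span of these vectors together with $\mathbf 1$ and $\mathbf 1_{\{t>D\}}$. Then $\dim U\le N^\ell+2\le d$, and Lemma 9 gives
$$x(s)-\sum_{t\in\Gamma}\delta_t\Big(\prod_{i\in I_t}s_i\Big)e_t\in U.\tag{11}$$

Choose a chain of subspaces with $U_1=\operatorname{span}(\mathbf 1)$, with $U\subseteq U_d$, and with $e_t\in U_t$ for $d<t\le D$. To build it, add the required vectors in order, and pad with standard basis vectors to keep $\dim U_j=j$. Let $L$ be the matrix of Lemma 4. It is rational and can be computed in polynomial time by Gaussian elimination. It depends on the tuples, but not on the secret or the labels.

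*Step 4: every $x(s)$ is in the benchmark set.* Write $x=x(s)$. For $j<d$, we have $\operatorname{dist}(x,U_j)^2\le\|x-\mathbf 1\|_2^2\le4D$. For $j\ge d$, (11) gives $\operatorname{dist}(x,U_j)^2\le\sum_{t>j}\delta_t^2$. By (7) and (10),
$$x^\top Lx\le4D\lambda_d+\sum_t\lambda_t\delta_t^2\le\tfrac32\kappa.$$
The corresponding labeling $f$ has two columns $(\mathbf 1\pm x)/2$, and its other columns vanish. Since $L\mathbf 1=0$, we get $\operatorname{trace}(f^\top Lf)=x^\top Lx/2\le\kappa$.

*Step 5: the test.* Run the algorithm on $(L,\kappa)$ with the labels $y_1,\dots,y_D$, followed by $n-D$ labels equal to $+1$. Choose $t\in[D]$ uniformly and accept if $\widehat y_t=y_t$. In the null model, the test accepts with probability at most $1/2$.

In the planted model, $s_{I_t}$ is uniform on $\{\pm1\}^a$ and the noise sign has mean $1/2$. Orthogonality of monomials gives $\mathbb E[y_tx_t(s)]=\delta_t/2$ for $t\le D$. The labeling $x(s)$ makes no mistakes after round $D$, so its expected number of mistakes is
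$$\frac D2-\frac14\sum_t\delta_t\le\frac D2-\frac R{16}.$$
The regret guarantee applies to every realization of $L$ and the labels. The algorithm therefore makes at most $D/2-R/16+R/56$ mistakes in expectation, and the test accepts with probability at least
$$\frac12+\frac{5R}{112D}\ge\frac12+\frac{5\sqrt\rho}{112}.$$

Hard-wire the spectrum, the parameters and the best choice of random bits. This gives polynomial-size circuits with constant advantage for infinitely many $N$, contradicting the assumption. ∎

The case $D<n$ shows that the gap also occurs when the regret is sublinear. Fix a rational $\gamma\in(0,1/2]$, and let $\rho=\gamma^4$ and $\sqrt n/\gamma^2\le D\le n$. Take $\lambda_1=0$ and
$$\lambda_j=\begin{cases}\kappa/(4D),&2\le j\le\lceil\rho D\rceil,\\ \kappa/(\gamma^2D),&\lceil\rho D\rceil<j\le D,\\ \kappa n,&j>D.\end{cases}$$
The choice $m=\lceil\rho D\rceil$ in (1) gives $\Psi\le\sqrt{10}\,\gamma^2D$. On the other hand, $\sqrt{T_D}\asymp\sqrt{\operatorname{trace}(M)}\asymp\gamma D$. Under the assumption, therefore, no polynomial-time algorithm has regret $O(\Psi)$ for all positive semidefinite matrices.

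## 5 Summary and Future Directions

Among bounds that depend only on the spectrum, the trace bound of [17] can be improved to order $\Psi$ and no further. On weighted and signed graphs, all but a doubly logarithmic factor of this improvement is available at the original cost per round. For general positive semidefinite matrices with the spectra of Theorem 10, and assuming noisy XOR is hard, efficient methods must pay for eigenvalues that $\Psi$ discards.

Several questions remain. The computational gap proved here is an arbitrarily large constant, and we do not know whether it can be polynomial in $n$. Our cospectral graphs are weighted and generally dense, so better spectral bounds may hold for unweighted sparse graphs. Finally, we do not know whether the doubly logarithmic factor in Theorem 8 can be removed for all $k$ and all diagonally dominant matrices.

## A Proof of Admissibility

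*Proof of Lemma 6.* By diagonal dominance, every row of $I-\tau L$ has absolute sum at most one when $\tau>0$ is small. The matrix $H$ is a limit of powers of such matrices, so it is a contraction on $\ell_\infty$. Being symmetric, it is also a contraction on $\ell_1$.

For a sign vector $x$, the entries of $Hx$ lie in $[-1,1]$. Hence
$$\|(I-H)x\|_1=x^\top(I-H)x\le(\Psi/\kappa)\,x^\top Lx.$$
Let $r=(I-H)f$, with rows $r_v$. Applying this inequality to $x=f\sigma$ gives $\mathbb E\|r\sigma\|_1\le\Psi$. Khintchine's inequality then gives $\sum_v\|r_v\|_2\le\sqrt2\Psi$. Also $|\langle r_v,\sigma\rangle|\le2$ for all $\sigma$, so $\|r_v\|_2\le2$.

By telescoping, $Ar=H^J(I-P)f$, and
$$f=\sum_{i=0}^{J-1}H^ir+H^JPf+Ar.$$
We pair each of the three parts with $G$.

For the first part, $\|G\sigma\|_\infty\le2$, so (6) gives
$$\langle G,H^ir\rangle=\mathbb E\langle G\sigma,H^ir\sigma\rangle\le2\,\mathbb E\|r\sigma\|_1\le2\Psi.$$

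For the second part, the matrices $H$, $P$ and $M$ commute, and $\|H\|_{\mathrm{op}}\le1$. Cauchy–Schwarz and (4) give
$$\langle G,H^JPf\rangle\le\|M^{1/2}PG\|_F\,\|M^{-1/2}f\|_F\le\alpha_n.$$

For the third part,
$$\langle G,Ar\rangle=\sum_v\langle Z_{n,v},r_v\rangle\le\sqrt2\Psi+2\sum_v\big[\|Z_{n,v}\|_2-1\big]_+.$$
Since $\eta>2$ and $e^{-\eta}=\Psi/n$, every $u\ge0$ satisfies
$$2[u-1]_+\le\frac{2}{e\eta}e^{\eta(u-1)}\le\frac\Psi n\cosh(\eta u).$$
Thus $\langle G,Ar\rangle\le\sqrt2\Psi+\beta_n$. Adding the three bounds proves the lemma. ∎

*Proof of Lemma 7.* Since $\|g_t\|_2^2\le2$ and $K_{tt}\ge0$,
$$\alpha_t^2\le\alpha_{t-1}^2+2\Big\langle g_t,\sum_{j<t}K_{tj}g_j\Big\rangle.$$
If $\alpha_{t-1}>0$, concavity of the square root gives the first claim. If $\alpha_{t-1}=0$, then $K_{tt}=0$. Row $t$ of the positive semidefinite matrix $K$ then vanishes, so $\alpha_t=0$ and $\psi_t^\alpha=0$.

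The function $\varphi$ is smooth. Its Hessian at $z\ne0$ has eigenvalues $\cosh\|z\|_2$ and $\sinh\|z\|_2/\|z\|_2$, both at most $\varphi(z)$. Moreover, $\varphi(z+\Delta)\le e^{\|\Delta\|_2}\varphi(z)$. For $\|\Delta\|_2\le\ln2$, Taylor's theorem therefore gives
$$\varphi(z+\Delta)\le\varphi(z)\big(1+\|\Delta\|_2^2\big)+\langle\nabla\varphi(z),\Delta\rangle.$$

Take $z=\eta Z_{t-1,v}$ and $\Delta=\eta A_{vt}g_t$. By (9), $\|\Delta\|_2\le\sqrt2/4<\ln2$. Also,
$$w_{t,v}\big(1+\|\Delta\|_2^2\big)\le w_{t,v}\,e^{2\eta^2A_{vt}^2}=w_{t-1,v}.$$
Multiplying the Taylor bound by $w_{t,v}$ and summing over $v$ yields $\beta_t\le\beta_{t-1}+\langle g_t,\psi_t^\beta\rangle$. ∎
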